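# Grammar-Aligned Decoding up to Bias That Continuations Cannot Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammar-aligned decoding (GAD) asks for samples from a language model conditioned on a grammar. For a black-box model this can take exponentially many calls, and known polynomial-time guarantees assume a well-behaved model or an accurate estimate of future grammaticality. In this paper we show that a weaker goal needs no such assumption: removing all the bias that can be demonstrated by sampling continuations.

Fix an output length $n$ and a lower bound $e^{-B}$ on sentence probabilities. Fix also a *probe*, a method of completing prefixes with computable next-token probabilities, such as constrained decoding or beam search. We give a decoder that outputs $m$ sentences using $\mathrm{poly}(n,B,m,1/\varepsilon)$ model calls and probe steps, in polynomial time. Up to total variation $\varepsilon$, the outputs are independent samples from the model conditioned on a random sublanguage. The probe, restarted from a prefix of such a sample, almost never leaves this sublanguage. The outputs therefore pass every test built on the probe that exact GAD passes on all models.

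Polynomially many calls still suffice, with unrestricted computation, to pass a given test that also runs an arbitrary experiment from the prompt. Some restriction is necessary: we construct a polynomial-time test that inspects rewrites of one output, accepts exact GAD with high probability on every model, and rejects every subexponential black-box decoder on some model.

## 1 Introduction

Grammar-constrained decoding (GCD) makes a language model follow a grammar by masking tokens that cannot lead to a sentence [1]. Park et al. [2] showed that masking changes the relative probabilities of the sentences. They defined *grammar-aligned decoding* (GAD) as sampling from the model conditioned on the grammar, and gave an algorithm, ASAp, that reaches this distribution in the limit. They named slow convergence as its main limitation.

No black-box algorithm converges quickly on every model, because a model can hide nearly all of its grammatical mass in one sentence that nobody can find. Later work has therefore either kept exactness at exponential worst-case cost [3], or proved polynomial bounds under assumptions on the model or on a value function [6, 7, 8].

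A hidden sentence, however, is different from the defect that Park et al. reported. They could *demonstrate* the bias of GCD, by generating other sentences and comparing likelihoods. This suggests a question that the lower bound leaves open: **can an efficient decoder remove, on every model, all the bias that can be demonstrated?**

We formalize a demonstration as an *audit*. An audit is a test that sees a batch of outputs, queries the model, and rarely rejects exact GAD, whatever the model. We answer the question for three kinds of audit, for outputs of a fixed length whose log-probabilities are polynomially bounded.

1. **Continuations.** The audit completes prefixes of the outputs using a probe with computable probabilities, then applies any test. A polynomial-time decoder, *Anchored Flow Walk* (AFW), passes all such audits. It needs to know the probe and the audit's budget, but not the test (Theorem 1, Corollary 1).
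2. **Experiments from the prompt.** The audit also runs an arbitrary randomized algorithm that does not look at the outputs, such as ASAp or sequential Monte Carlo (SMC). Any given audit of this kind can be passed with polynomially many model calls, if computation is not counted (Theorem 2).
3. **Rewrites.** If the audit may inspect arbitrary sentences computed from an output, passing can require exponentially many calls (Theorem 3).

The first result is a backward-error guarantee: the outputs are close to exact GAD samples for a model that the probe cannot tell from the true one. To our knowledge, it is the first polynomial-time guarantee of this kind for batches of samples that needs no structural assumption on the model.

## 2 Auditing Grammar-Aligned Decoding

In this section, we define audits, show that a simple audit catches existing decoders, and give a sufficient condition for passing.

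**Language Models and Grammars.** Let $\Sigma$ be the vocabulary and $\mathtt{eos}$ an additional end token. As in the derivation of [2], we fix a length $n$. Let $L\subseteq\Sigma^n$ be the nonempty set of *sentences* of that length accepted by the grammar. A *node* is a prefix of a sentence. The nodes form a trie with root $o$, and $L_v$ is the set of sentences extending $v$. For a distribution $\rho$ on $L$, write $\rho[v]=\rho(L_v)$.

A *call* at a string $w$ returns the next-token distribution $P(\cdot\mid w)$. For $x\in L$, let $P(x)$ be the probability of generating $x$ followed by $\mathtt{eos}$. A call at $x$ itself reveals the last factor of $P(x)$, and we say that it *reads* $x$.

All models have $P(x)>0$ on $L$. A decoder is given $B\ge1$ such that $P(x)\ge e^{-B}$ on $L$. In particular, there are at most $(n+1)e^B$ nodes. We count arithmetic operations at unit cost.

For nonempty $C\subseteq L$, let $Q_C(x)=P(x)\mathbf 1_C(x)/P(C)$. GAD is the task of sampling from $Q=Q_L$. With $\|\cdot\|$ the $\ell_1$ norm, nonzero nonnegative vectors satisfy

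$$\mathrm{TV}\big(p/\|p\|,\ p'/\|p'\|\big)\le \|p-p'\|/\|p\|. \tag{1}$$

**Example 1 (Hidden bias).** Let $L=\{0,1\}^n$ with uniform tokens. Let $\mathtt{eos}$ have probability $1$ after one secret sentence and $4^{-n}$ after the others. Then $Q$ gives the secret probability at least $1-2^{-n}$. A decoder making $q$ calls outputs a uniformly random secret with probability at most $(q+1)2^{-n}$.

**Probes.** A *probe* with budget $T$ is a procedure that can be started at any node $v\notin L$ and makes at most $T$ calls. It comes with a *proposal* $\rho_v$, a distribution on $L_v$ that may depend on the model, such that:

- the procedure started at $v$ reads each sentence $y$ with probability at most $T\rho_v(y)$;
- each next-token distribution of $\rho_v$ can be computed with at most $T$ calls. We call this computation a *probe step*.

A batch of GCD completions is a probe, and so is a batch from any other left-to-right sampler supported on $L_v$. Any deterministic search among the continuations of $v$ is a probe, with $\rho_v$ uniform on the sentences it reads. Several probes can be combined by averaging their proposals and enlarging $T$.

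**Audits.** A *continuation audit* receives $x_1,\dots,x_m\in L$. It calls the model on all their prefixes and runs its probe once from each distinct proper prefix, with fresh coins. It then accepts or rejects by an arbitrary function of everything it has seen.

An audit may also have an *experiment*. This is an arbitrary randomized algorithm that makes at most $T$ calls without seeing $x_1,\dots,x_m$. Its transcript can be used in the verdict.

A test is *sound with error $\alpha$* if, for every model, it rejects $m$ independent draws from that model's $Q$ with probability at most $\alpha$.

**Limitations of Existing Decoders.** A very simple audit already exposes the standard approximations.

**Example 2 (Visible bias).** Let $L=\{0,1\}^n$. Given one output $x$, draw several GCD samples $y$ from the root, and reject if $P(x)<4^{-n}P(y)$ for one of them. The sentences that can be rejected have total mass at most $2^{-n}\max_yP(y)$, so the audit is sound with error $2^{-n}$.

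Consider a model with uniform binary tokens, except that after the prefix $1$ it emits an ungrammatical token with probability $1-2^{-n}$. Let $\mathtt{eos}$ have probability $16^{-n}$ after sentences starting with $0$, and probability $1$ after the others. The two kinds of sentence have probabilities $32^{-n}$ and $4^{-n}$. So the audit rejects an output starting with $0$ as soon as one of its own samples starts with $1$.

GCD starts with $0$ half of the time. ASAp does so with probability at least $1/3$ in each of its first $2^{n-2}$ iterations, since its estimate of future grammaticality at $0$ stays at least $1/2$. SMC with GCD proposals, resampling after every token, and polynomially many particles fails too. With probability at least $1/2-o(1)$, it has no particle starting with $1$ after the second token.

**Sublanguages That Do Not Leak.** For nonempty $L'\subseteq L$, define

$$\mathrm{leak}(L')=\mathbb E_{x\sim Q_{L'}}\ \frac1n\sum_{t=0}^{n-1}\rho_{x_{1:t}}(L\setminus L').$$

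This is the probability of leaving $L'$ when a sample from $Q_{L'}$ is cut at a random position and completed by the proposal.

**Lemma 1.** *Consider a continuation audit that is sound with error $\alpha$. Suppose its experiment reads each $y$ with probability at most $T\sigma(y)$, where $\sigma=0$ if there is no experiment. Then it rejects $m$ independent draws from $Q_{L'}$ with probability at most*
$$\alpha+T\sigma(L\setminus L')+Tmn\cdot\mathrm{leak}(L').$$

*Proof.* Obtain $P'$ from $P$ by lowering $P(\mathtt{eos}\mid x)$ to a small $\xi>0$ for each $x\in L\setminus L'$, moving the difference to another token. Run the audit on $P$ and on $P'$ with the same coins and the same draws from $Q_{L'}$.

The runs agree unless the run on $P$ reads a sentence outside $L'$. By a union bound, this has probability at most $T\sigma(L\setminus L')+Tmn\cdot\mathrm{leak}(L')$. As $\xi\to0$, the GAD distribution of $P'$ tends to $Q_{L'}$. Soundness on $P'$ gives the claim. ∎

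Small leakage also implies true alignment when the probe has even a small overlap with the target at every prefix.

**Proposition 1.** *Suppose distributions $\tau_w$ on $L_w$ satisfy $\mathrm{TV}(\tau_w,Q_{L_w})\le1-\omega$ at every node $w$, with $\omega>0$. Let $\rho_v$ be the equal mixture of $\tau_v$ and the average of $\tau_w$ over the children $w$ of $v$. Then every nonempty $L'$ satisfies*
$$\mathrm{TV}(Q_{L'},Q)\le 8n|\Sigma|\omega^{-2}\,\mathrm{leak}(L').$$

*Proof.* The distance equals $Q(L\setminus L')$. Call $w$ *lost* if $Q_{L_w}(L')\le\omega/2$. Such a node has $\tau_w(L\setminus L')\ge\omega/2$. If the root is lost, the leakage is at least $\omega/4$ and the bound is trivial.

Otherwise, every sentence outside $L'$ extends a node $v$ that is not lost but has a lost child. Such a node satisfies $Q[v]\le(2/\omega)Q_{L'}[v]$ and $\rho_v(L\setminus L')\ge\omega/(4|\Sigma|)$. Hence
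$$Q(L\setminus L')\le 8|\Sigma|\omega^{-2}\sum_{v\notin L}Q_{L'}[v]\,\rho_v(L\setminus L').$$
The sum equals $n\cdot\mathrm{leak}(L')$. ∎

## 3 Anchored Flow Walk (AFW)

In this section, we show how to sample from a sublanguage with small leakage on every model. Such a sublanguage may have to be exponentially large, so it cannot be built by listing sentences.

**Overview of the Algorithm.** ASAp starts with an overestimate of the grammatical mass below a prefix and subtracts from it. AFW instead measures the mass that the probe can *see* below a prefix. Each prefix emits that much flow toward the leaves, along its own proposal, and a random walk moves up and down the trie according to the total flow.

The visible mass can be exponentially smaller than the true mass, so the walk need not mix. However, it can make only $n$ net downward steps, and this forces the level sets of its density to lose little flow. It remains to make a whole batch look as if it came from one set.

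If the walk often returns to the root, we can estimate its density and sample from one level set. If it rarely returns, its output is spread over a mass much larger than any prefix can see. We then cut the level sets into lexicographic intervals of equal mass, and a random union of intervals explains the batch.

The second argument fails if some prefix sees much more mass than the root emits. When AFW finds such a prefix, it makes it the *anchor*, sends that much flow to it from the root, and starts again.

**Algorithm Formalization.** For $0<\delta\le1/20$, set

$$\Gamma=\frac{2(n+2)^2}{\delta},\quad J=\Big\lceil\frac m\delta\Big\rceil,\quad \Lambda=\frac{4nJ}{\delta^2},\quad \beta=\frac1{8\Gamma\Lambda},\quad \eta=\frac{\delta^2\beta}{44\Gamma},\quad \kappa=\frac{\eta}{8n\Gamma}.$$

For a node $v\notin L$, draw $k$ sentences $y\sim\rho_v$, and let the *strength* $s(v)$ be the $\lceil\delta k\rceil$-th largest value of $P(y)/\rho_v(y)$. For a sentence $x$, let $\rho_x$ be the point mass at $x$ and let $s(x)=P(x)$. The sentences *visible* from $v$ are

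$$V_v=\{y\in L_v:P(y)\le s(v)\rho_v(y)\},\qquad\text{so that}\qquad P(V_v)\le s(v).$$

Strengths are computed on first use and stored, so we may regard them all as drawn in advance. By the Dvoretzky–Kiefer–Wolfowitz inequality [17], an empirical distribution function of $k$ draws errs by more than $\delta/2$ with probability at most $2e^{-k\delta^2/2}$. Take $k=O(\delta^{-2}(B+\log(n/\delta)))$. With probability at least $1-\delta$, every node then satisfies

$$\rho_v(V_v)\ge1-2\delta, \tag{2}$$
$$\rho_v\{y:P(y)\ge s(v)\rho_v(y)\}\ge\delta/2. \tag{3}$$

From now on, fix strengths that satisfy (2) and (3). We have $s(v)\ge e^{-B}$ by construction, and $s(v)\le2/\delta$ by (3).

For $C\subseteq L$, let $\mathrm{cl}(C)$ be $C$ together with all sentences visible from proper prefixes of its members. By (2),

$$L'\supseteq\mathrm{cl}(C)\quad\Longrightarrow\quad \mathrm{leak}(L')\le Q_{L'}(L'\setminus C)+2\delta. \tag{4}$$

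For a nonzero function $h:L\to[0,1]$, write $C_\theta=\{x:h(x)>\theta\}$. Define its *mass*, *law*, and *defect* by

$$A(h)=\sum_xP(x)h(x),\qquad Q_h=\frac{Ph}{A(h)},\qquad D(h)=\int_0^1P\big(\mathrm{cl}(C_\theta)\setminus C_\theta\big)\,d\theta.$$

We define the walk on the subtree of an arbitrary node $r$. AFW uses only $r=o$, and Section 4 uses the general case.

A *source* $i$ has a location $v_i$, a strength $s_i$, and a distribution $\rho_i$ on $L_{v_i}$. Every node $v$ of the subtree carries the source $(v,s(v),\rho_v)$. When $r=o$, we allow one additional source $(o,s(u),\rho_u)$, where the node $u$ is the anchor. It also satisfies (3).

Let $F(w)$ be the sum of $s_i\rho_i[w]$ over the sources located at prefixes of $w$, including $w$. Let $I(w)$ be the same sum over proper prefixes. For $w\notin L$, the values $I(wa)$ of its children sum to $F(w)$.

Before each step, the walk stops with probability $\kappa$. Otherwise, at node $w$, it flips a fair coin:

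- On heads, it moves to child $wa$ with probability $I(wa)/F(w)$, or stays put if $w\in L$.
- On tails, it moves to the parent $w^-$ with probability $I(w)/F(w)$, and otherwise stays put.

Since $I(r)=0$, the walk remains in the subtree. Let $h(w)$ be the probability that the walk started at $w$ visits $r$ before stopping. Put $M=\sum_wF(w)h(w)$, and for $\theta\in[0,1)$ put

$$S_\theta=\{w:h(w)>\theta\},\qquad \mathrm{Out}(\theta)=\sum_{i:\,v_i\in S_\theta}s_i\,\rho_i(L\setminus S_\theta).$$

**Lemma 2.** *Write $A=A(h)$, with $h=0$ outside the subtree.*

*(a) We have $h(r)=1$, and $h$ does not increase down the subtree. The walk started at $r$ stops at $w$ with probability $F(w)h(w)/M$.*

*(b) The sentences outside $S_\theta$ that are visible from a node of $S_\theta$ have total mass at most $\mathrm{Out}(\theta)$. Moreover, $F(r)\le\Gamma\,(\mathrm{Out}(\theta)+P(C_\theta))$.*

*(c) We have $\int_0^1\mathrm{Out}(\theta)\,d\theta\le\eta A$ and $A\le M\le2\Gamma A$.*

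*Proof.* (a) A walk from $w\ne r$ must pass through $w^-$ to reach $r$, so $h(w)\le h(w^-)$.

Let $K$ be the transition matrix without stopping. It is reversible with respect to $F$, because
$$F(w^-)K(w^-,w)=I(w)/2=F(w)K(w,w^-).$$
The law $\mu$ of the stopping point satisfies
$$\mu=\kappa\mathbf 1_r+(1-\kappa)\mu K. \tag{5}$$
By reversibility, $f=\mu/F$ satisfies $f=(1-\kappa)Kf$ away from $r$, and so does $h$. The difference $f-f(r)h$ vanishes at $r$, so its maximum absolute value is at most $1-\kappa$ times itself. Thus $f$ is proportional to $h$.

(b) A sentence $y\in V_v$ has $P(y)\le s(v)\rho_v(y)$. Summing over $v\in S_\theta$ and $y\notin S_\theta$ gives the first claim.

By (3), every source located in $S_\theta$ satisfies
$$\delta s_i/2\le s_i\rho_i(L\setminus S_\theta)+P(C_\theta\cap L_{v_i}).$$
Each sentence lies below at most $n+2$ sources. Each source contributes at most $s_i$ to the total of $F$ at each depth. Therefore
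$$\sum_{w\in S_\theta}F(w)\le(n+1)\sum_{i:\,v_i\in S_\theta}s_i\le\Gamma\,\big(\mathrm{Out}(\theta)+P(C_\theta)\big). \tag{6}$$
Since $r\in S_\theta$, the second claim follows.

(c) Fix $w\ne r$, and let $\mu_w$ be the probability of stopping in the subtree of $w$. Summing (5) over that subtree gives
$$\kappa\mu_w=(1-\kappa)\,\frac{I(w)\,(h(w^-)-h(w))}{2M}.$$
The sum of all $\mu_w$ is the expected depth of the stopping point below $r$, which is at most $n$. Also, $\mathrm{Out}(\theta)$ is the sum of $I(w)$ over the nodes with $h(w)\le\theta<h(w^-)$. Hence
$$\int_0^1\mathrm{Out}(\theta)\,d\theta=\sum_{w\ne r}I(w)\,(h(w^-)-h(w))\le4\kappa nM=\frac{\eta M}{2\Gamma}.$$
Integrating (6) now gives $M\le\eta M/2+\Gamma A$. So $M\le2\Gamma A$, and the integral is at most $\eta A$. Finally, $F(x)\ge P(x)$ for sentences in the subtree, so $A\le M$. ∎

Lemma 2 gives an efficient sampler for $Q_h$. Run the walk from $r$. If it stops at a sentence $x$, return $x$ with probability $P(x)/F(x)$, and in all other cases try again. An attempt returns $x$ with probability $P(x)h(x)/M$, so it succeeds with probability at least $1/(2\Gamma)$. When $r=o$, the lemma also gives $D(h)\le\eta A(h)$.

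The next lemma handles the case in which $Q_h$ is widely spread. Call a sentence *$\zeta$-heavy* if one of its prefixes, possibly the sentence itself, has strength greater than $\zeta$.

**Lemma 3.** *Let $h:L\to[0,1]$ have mass $A$, and let $\zeta>0$. Suppose that*
$$D(h)\le\delta A,\qquad Q_h(\zeta\text{-heavy})\le\delta,\qquad A\ge\Lambda\zeta.$$
*For every $V\subseteq L$ with $P(V)\le\zeta$, there is a random nonempty $L'\supseteq V$ such that*
$$\mathbb E\,\mathrm{leak}(L')\le10\delta,\qquad \mathrm{TV}\big(Q_h^{\otimes m},\ \mathbb E\,Q_{L'}^{\otimes m}\big)\le12m\delta.$$

*Proof.* Put $b=2n\zeta/\delta$. Then $\zeta\le\delta b$ and $A\ge2Jb/\delta$.

*Blocks.* For each $\theta$, list the sentences of $C_\theta$ that are not heavy in lexicographic order. Each has mass at most $\zeta$. Cut the list greedily into consecutive *blocks* of mass in $[b,(1+\delta)b]$, and discard a remainder of mass less than $b$.

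Let $k_\theta$ be the number of blocks and $\bar k=\int_0^1k_\theta\,d\theta$. Integrated over $\theta$, the blocks have mass at least $A-\delta A-b\ge(1-2\delta)A$. Thus
$$\bar k\,b\ge(1-3\delta)A\ge A/2,\qquad\text{and so}\qquad\bar k\ge J/\delta. \tag{7}$$

Draw a random block $Y$ by choosing $\theta$ with density $k_\theta/\bar k$ and then one of its blocks uniformly. Then $\Pr[x\in Y]\le h(x)/\bar k$, which gives $\bar kb\,\mathbb E\,Q_Y\le Ph$ pointwise. By (1) and (7),
$$\mathrm{TV}(\mathbb E\,Q_Y,\ Q_h)\le3\delta. \tag{8}$$

*A block is nearly closed.* The first and last sentences of a block have at most $2n$ proper prefixes. Since neither sentence is heavy, the sentences visible from these prefixes have mass at most $2n\zeta=\delta b$.

For any other prefix $v$ of a member of the block, the interval $L_v$ lies strictly between the first and last sentences. A sentence of $V_v$ that is missing from the block is therefore either in $\mathrm{cl}(C_\theta)\setminus C_\theta$ or a heavy member of $C_\theta$. Blocks with the same $\theta$ span disjoint intervals, so such a sentence is charged to at most one of them. By (7),
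$$\mathbb E\,P(\mathrm{cl}(Y)\setminus Y)\le\delta b+\frac{D(h)+\delta A}{\bar k}\le5\delta b. \tag{9}$$

*The sublanguage.* Draw independent blocks $Y_1,\dots,Y_J$, and set
$$C=\bigcup_jY_j,\qquad L'=\mathrm{cl}(C)\cup V,\qquad U=\frac1J\sum_jQ_{Y_j}.$$
We compare $Jb\,U$ with $P\mathbf 1_{L'}$ in three steps.

1. The bounds on block masses give $\|Jb\,U-\sum_jP\mathbf 1_{Y_j}\|\le\delta Jb$.
2. We have $\|\sum_jP\mathbf 1_{Y_j}-P\mathbf 1_C\|\le\sum_{i<j}P(Y_i\cap Y_j)$. Each term has expectation at most $2b/\bar k$, because $\Pr[x\in Y_j]\le1/\bar k$. By (7), the sum has expectation at most $\delta Jb$.
3. Since $\mathrm{cl}(C)=\bigcup_j\mathrm{cl}(Y_j)$, inequality (9) gives $\mathbb E\,P(L'\setminus C)\le5\delta Jb+\zeta\le6\delta Jb$.

By (1), $\mathbb E\,\mathrm{TV}(U,Q_{L'})\le8\delta$. As $U$ is supported on $C$, inequality (4) gives $\mathbb E\,\mathrm{leak}(L')\le10\delta$.

Finally, $m$ draws from $U$ use distinct block indices except with probability $m^2/J\le m\delta$. Conditioned on distinct indices and averaged over the blocks, they are independent with law $\mathbb E\,Q_Y$. Together with (8), this bounds the total distance by $(8+1+3)m\delta$. ∎

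**Algorithm 1 (AFW).** Set $\delta=\varepsilon/(20m)$ and $u=o$.

1. Use the walk with $r=o$ and anchor $u$. Draw $O(\delta^{-1}\log(B/\delta))$ sentences from $Q_h$. If one of their prefixes $v$ has $s(v)>2s(u)$, set $u=v$ and repeat this step.
2. Estimate, within $\beta/2$, the probability that the walk from $o$ stops at $o$.
3. If the estimate is at most $3\beta/2$, return $m$ fresh draws from $Q_h$.
4. Otherwise, choose $\theta$ uniformly from $[1/2,1)$. Repeatedly draw $x\sim Q_h$ and accept it with probability $\mathbf 1[\hat h(x)>\theta]/(2\hat h(x))$. Here $\hat h(x)$ is a stored estimate of $h(x)$ within $\eta$, obtained by running walks from $x$. Return the first $m$ accepted sentences.

If a polynomial step limit, fixed in the proof below, is exceeded, return $m$ draws from $\rho_o$.

**Theorem 1.** *Let $L\subseteq\Sigma^n$, let $P$ be any model with $P(x)\ge e^{-B}$ on $L$, and fix any probe and $\varepsilon\in(0,1)$. AFW returns $m$ sentences of $L$ using $\mathrm{poly}(n,B,m,1/\varepsilon)$ calls and probe steps, and $\mathrm{poly}(n,B,m,1/\varepsilon,|\Sigma|)$ further operations. There is a random nonempty $L'\subseteq L$ such that*
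$$\mathrm{TV}\big(\text{law of the output},\ \mathbb E\,Q_{L'}^{\otimes m}\big)\le\varepsilon,\qquad \mathbb E\,\mathrm{leak}(L')\le\varepsilon.$$

*Proof.* Each change of anchor doubles $s(u)\in[e^{-B},2/\delta]$, so Step 1 runs $O(B+\log(1/\delta))$ times. Except with probability $\delta$, it ends with $Q_h(\zeta\text{-heavy})\le\delta$, where $\zeta=2s(u)$.

By Hoeffding's inequality, polynomially many walks make the estimate in Step 2 accurate except with probability $\delta$. The same holds simultaneously for all $\hat h(x)$, by a union bound over at most $e^B$ sentences. Condition on these events and on (2) and (3). Write $A=A(h)$.

*Suppose Step 3 is used.* Then $F(o)/M\le2\beta$. Since $F(o)\ge s(u)$, Lemma 2(c) gives
$$A\ge\frac M{2\Gamma}\ge\frac{s(u)}{4\beta\Gamma}=\Lambda\zeta.$$
Also $D(h)\le\eta A\le\delta A$. Lemma 3 with $V=\emptyset$ provides $L'$, with distance at most $12m\delta$ and expected leakage at most $10\delta$.

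*Suppose Step 4 is used.* Then $A\le M\le F(o)/\beta$. Given $\theta$ and $\hat h$, the accepted sentences are independent with law proportional to
$$p(x)=P(x)\,\frac{h(x)}{\hat h(x)}\,\mathbf 1[\hat h(x)>\theta].$$
Since $|\hat h-h|\le\eta$ and $\theta\ge1/2$,
$$|p(x)-P(x)\mathbf 1_{C_\theta}(x)|\le P(x)\Big(2\eta\,\mathbf 1[h(x)>\tfrac12]+\mathbf 1[\,|h(x)-\theta|\le\eta\,]\Big).$$
The last event has probability at most $4\eta$ over $\theta$, and it requires $h(x)\ge1/4$. So $\mathbb E\|p-P\mathbf 1_{C_\theta}\|\le20\eta A$. Lemma 2(c) gives $\mathbb E\,\mathrm{Out}(\theta)\le2\eta A$.

The two bounds add up to $22\eta A\le\delta^2F(o)/(2\Gamma)$. By Markov's inequality, except with probability $\delta$,
$$\|p-P\mathbf 1_{C_\theta}\|+\mathrm{Out}(\theta)\le\frac{\delta F(o)}{2\Gamma}.$$
Lemma 2(b) then gives $P(C_\theta)\ge F(o)/(2\Gamma)$, so the left side is at most $\delta P(C_\theta)$.

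Take $L'=\mathrm{cl}(C_\theta)$. By Lemma 2(b), $P(L'\setminus C_\theta)\le\mathrm{Out}(\theta)$. By (1), each output is within $\delta$ of $Q_{L'}$, and by (4) the leakage is at most $3\delta$. A draw is accepted with probability $\|p\|/(2A)\ge\beta/(8\Gamma)$.

In both cases the expected number of steps has a polynomial bound. Set the step limit to $1/\delta$ times that bound. The six exceptional events have total probability at most $6\delta$, and we take $L'=L$ wherever it has not been defined. The distance is at most $12m\delta+6\delta\le\varepsilon$, and the expected leakage is at most $10\delta\le\varepsilon$. ∎

**Corollary 1.** *Fix a probe with budget $T$, and run AFW with accuracy $\varepsilon/(2Tmn)$. Consider any continuation audit of $m$ sentences that uses this probe, has no experiment, and is sound with error $\alpha$. On every model with $P(x)\ge e^{-B}$ on $L$, it rejects AFW with probability at most $\alpha+\varepsilon$.*

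*Proof.* Average Lemma 1 over the $L'$ of Theorem 1. ∎

## 4 Stronger Audits

We now consider two ways of strengthening an audit. Polynomially many calls still suffice against the first, but not against the second.

**Experiments from the Prompt.** A common way to evaluate a decoder is to compare it with a reference run of another algorithm. The probability that such a run visits a given sentence is usually not computable, so it cannot serve as a proposal in AFW. We avoid this difficulty by using these probabilities only in the analysis.

**Theorem 2.** *Fix a continuation audit of $m$ sentences, with an experiment and budget $T$, that is sound with error $\alpha$. There is a decoder, depending on the audit, that makes $\mathrm{poly}(n,B,m,T,1/\varepsilon)$ calls and is rejected with probability at most $\alpha+\varepsilon$ on every model with $P(x)\ge e^{-B}$ on $L$. Its computation between calls need not be polynomial.*

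*Proof.* Let $\delta$ be a small constant multiple of $\varepsilon/(Tmn)$, and use the parameters and strengths of Section 3.

Define a distribution $\sigma$ as follows. Run the experiment and choose one of its $T$ call slots uniformly. Return the sentence read there, or a fixed sentence if none was read. We can sample from $\sigma$, and the experiment reads $y$ with probability at most $T\sigma(y)$.

For a node $v$, let $h_v$ be the function of Lemma 2 for $r=v$ with no anchor, and let $A_v$ be its mass. Let $h_*$ be the function for $r=o$ with anchor $u$. Define $\nu$ by drawing $y\sim\sigma$, choosing one of its $n+1$ prefixes $v$ uniformly, and drawing from $Q_{h_v}$. Put $\nu'=(\nu+Q_{h_*})/2$.

*The decoder.* Update the anchor as in Step 1 of AFW, but with enough draws from $\nu'$ that, except with probability $\delta$, the loop ends with $\nu'(2s(u)\text{-heavy})\le\delta/\Gamma$. Then draw a pool $\Pi$ of $\lceil8m\Gamma^2\Lambda/\delta\rceil$ fresh sentences from $\nu'$.

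Call the model on all prefixes of the pool. Next run $O(\varepsilon^{-2}(m\log|\Pi|+\log(1/\varepsilon)))$ independent batches. Each batch consists of one experiment and one probe from every proper prefix of the pool. These transcripts let us simulate the audit on every tuple in $\Pi^m$ with no further calls.

By Hoeffding's inequality and a union bound, we obtain all the rejection probabilities within $\varepsilon/8$, except with probability $\varepsilon/8$. Return the tuple with the smallest estimate. As before, a step limit makes the number of calls polynomial in the worst case.

It remains to show that the pool contains a good tuple.

*A function covered by the pool.* For $y$ in the support of $\sigma$, let $R(y)$ be the maximum of $A_v/\sigma[v]$ over the prefixes $v$ of $y$. Choose $\lambda$ with $\sigma(R>\lambda)\le\delta\le\sigma(R\ge\lambda)$. Define
$$\phi(v)=\min\Big\{1,\ \min_{v'\text{ prefix of }v}\frac{\lambda\sigma[v']}{A_{v'}}\Big\},\qquad h=\max\Big\{h_*,\ \max_v\phi(v)h_v\Big\},$$
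and write $A=A(h)$. Let $V$ be the set of $y$ in the support of $\sigma$ with $R(y)\le\lambda$. Then $\sigma(V)\ge1-\delta$, and $h=1$ on $V$.

The node set $\{h>\theta\}$ is the union of $\{h_*>\theta\}$ and the sets $\{h_v>\theta/\phi(v)\}$ with $\phi(v)>\theta$. It is closed under prefixes, since $\phi$ does not increase down the trie and $h_v(v)=1$. Applying Lemma 2(b, c) to each part gives
$$D(h)\le\eta\Big(A(h_*)+\sum_v\phi(v)A_v\Big)\le(n+2)\eta A. \tag{10}$$
The last step holds because at most $n+2$ of the functions are nonzero at a sentence, and each is at most $h$.

If $R(y)\ge\lambda$, the shortest prefix $v$ of $y$ with $A_v\ge\lambda\sigma[v]$ satisfies $\phi(v)A_v=\lambda\sigma[v]$. Therefore
$$\delta\lambda\le\sum_v\phi(v)A_v\le(n+1)A.$$
Since $\phi(v)\le\lambda\sigma[v]/A_v$, we also have $P(x)\sum_v\phi(v)h_v(x)\le(n+1)\lambda\,\nu(x)$. Together these give
$$Q_h\le Q_{h_*}+\frac{(n+1)^2}{\delta}\,\nu\le\Gamma\nu'. \tag{11}$$

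*A good tuple.* Put $\zeta=\max\{2s(u),P(V)\}$. By (11), $Q_h(\zeta\text{-heavy})\le\delta$.

If $A\ge\Lambda\zeta$, then Lemma 3 applies by (10) and gives a random $L'\supseteq V$. In this case let $G=Q_h$.

If $A<\Lambda\zeta$, let $\mathrm{Out}_*$ denote the outflow for $h_*$. By (10) and Lemma 2(c), some $\theta\in[1/2,1)$ satisfies
$$P(\mathrm{cl}(C_\theta)\setminus C_\theta)+\mathrm{Out}_*(\theta)\le2(n+3)\eta\Lambda\zeta\le\frac{\delta\zeta}{4\Gamma}.$$
The set $C_\theta$ contains $V$. Lemma 2(b) for $h_*$ also gives $P(C_\theta)\ge s(u)/\Gamma-\mathrm{Out}_*(\theta)$. Whichever term defines $\zeta$, it follows that $P(C_\theta)\ge\zeta/(4\Gamma)$.

In this case let $G=Q_{C_\theta}$ and $L'=\mathrm{cl}(C_\theta)$. Then $\mathrm{TV}(G,Q_{L'})\le\delta$ and $\mathrm{leak}(L')\le3\delta$. Since $h>1/2$ on $C_\theta$, we have $G\le8\Gamma\Lambda\,Q_h$.

In both cases, Lemma 1 shows that a tuple from $G^{\otimes m}$ is rejected with probability at most $\alpha+O(Tmn\delta)$. By (11), $G\le8\Gamma^2\Lambda\nu'$. Rejection sampling applied to the pool would therefore extract such a tuple, except with probability $\delta$. So the smallest rejection probability in $\Pi^m$ has expectation at most $\alpha+O(Tmn\delta)\le\alpha+\varepsilon/2$. Adding the estimation error completes the proof. ∎

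**Rewrites.** A probe must extend the prefix it is given. Lemma 3 relies on this restriction, because it makes lexicographic intervals nearly closed. Without it, the results fail even for deterministic tests of one output.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is $c>0$ such that the following holds for $L=\{0,1\}^n$ and all large $n$. There is a deterministic polynomial-time test of one sentence that reads $O(1/\alpha)$ sentences and is sound with error $\alpha$. For every decoder making at most $2^{cn}$ calls, there is a model with $B=O(n)$ on which the test accepts the decoder's output with probability at most $2^{-cn}$.*

*Proof.* Let $d=\lceil4/\alpha\rceil$. Fix binary vectors $e_{x,j}$, for $x\in L$ and $1\le j\le d$, any $2n+2$ of which are linearly independent over $\mathbb F_2$. To obtain them, identify $(x,j)$ with an element $z$ of a field of size $2^{n+\lceil\log_2d\rceil}$ and take the Vandermonde vector $(1,z,\dots,z^{2n+1})$.

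*The test.* Any model assigns to each sentence $x$ a *label*, whose $i$-th bit records whether $P(1\mid x0^i)>1/2$, for $i\ge1$. Parse a polynomial number of these bits as a vector $g(x)$ and $d$ pairs of sentences $(u_j(x),v_j(x))$. Call $x$ *expanding* if, for every $j$,
$$P(u_j(x))\ge P(x),\qquad P(v_j(x))\ge P(x),\qquad g(u_j(x))+g(v_j(x))=e_{x,j}.$$
The test rejects $x$ if it is expanding, or if $P(x)<\frac\alpha2\,2^{-n}P(0^n)$.

*Soundness.* The second condition has $Q$-probability at most $\alpha/2$. For the first, fix $\lambda>0$. Let $S=\{x:P(x)\ge\lambda\}$, and let $X$ be the set of its expanding members. Form a multigraph on $S$ with an edge $\{u_j(x),v_j(x)\}$ for every $x\in X$ and $j\le d$.

Around any cycle, the vectors $e_{x,j}$ sum to zero. So there is no cycle of length at most $2n+2$, including loops and parallel edges.

Suppose there were more than $2|S|$ edges. Repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. A ball of radius $n$ in it would be a tree with more than $2^n$ vertices, which is impossible.

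Hence $d|X|\le2|S|$. Integrating over $\lambda$ gives $Q(\text{expanding})\le2/d\le\alpha/2$.

*A hard model.* Take $H=2^{\lfloor n/4\rfloor}$ complete $d$-ary trees of depth $\ell=\lfloor n/(4\log_2d)\rfloor$. Together they have at most $2^{n/2+1}$ vertices. Give the vertices distinct uniformly random *names* in $L$, subject to the first root being named $0^n$. Give the roots independent uniform vectors $g$.

For each internal vertex $x$ and each $j$, choose a uniformly random root $z$. Give the $j$-th child of $x$ the vector $g(z)+e_{x,j}$. Let $(u_j(x),v_j(x))$ be this child and $z$, in random order. All pointers of a leaf point to the leaf itself, and sentences that are not names have the all-zero label.

The model emits $n$ uniform bits. It then emits $\mathtt{eos}$ with probability $1/2$ after a name, and with probability $\frac\alpha82^{-n}$ otherwise. Its behavior on longer strings encodes the labels. Thus $B=O(n)$, and the test accepts exactly the names of leaves.

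*The lower bound.* Strengthen the decoder as follows. A call at any extension of a sentence $x$ *opens* $x$. This reveals whether $x$ is a name and, if so, its label and the vectors $g$ of its $2d$ pointers. Count the output as one more opening, for a total of $q$. A name is *shown* if it is $0^n$ or has appeared as a pointer.

Generate the model lazily, and compare it with an ideal process. In the ideal process the trees are infinite, every choice of $z$ is a new root, and opening a sentence that has not been shown never finds a name.

There, opening a shown name for the first time reveals $d$ pairs of uniformly random unused names. The two vectors of the $j$-th pair are uniform subject to their sum being $e_{x,j}$. This holds whichever member is the child. So the coins that order the pairs are independent of the decoder's view.

The two processes can be coupled until one of three events occurs.

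1. A root is used twice, counting the first root as used. This has probability at most $(qd+1)^2/H$.
2. The decoder opens a name that was not shown. When $(2d+1)q+1\le2^{n-1}$, this has probability at most $4q\,2^{-n/2}$.
3. A shown name has depth $\ell$. This requires each of the last $\ell$ pointers leading to it to be the child in its pair. By independence in the ideal process, this has probability at most $2dq\,2^{-\ell}$.

If none occurs, the output is rejected. The acceptance probability is therefore $O(q^2d^22^{-\ell})$, which is at most $2^{-cn}$ when $q\le2^{cn}+1$ and $c$ is small. By averaging, the bound holds for some fixed model. ∎

**Discussion and Limitations.** Theorem 1 does not say that AFW is close to $Q$. By Example 1, no efficient decoder has that property on every model. Closeness follows when the probe is informative enough, as in Proposition 1. The sublanguage $L'$ is random and depends on the batch size, and when Step 3 is used it exists only in the analysis.

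The decoder must know the probe, and it spends more than the audit does. An audit with a larger budget, or one that is sound only for a restricted family of models, may still reject it. Randomized searches whose probabilities cannot be computed are covered only when started from the prompt. Whether they can be allowed at every prefix remains open. The polynomials have high degree, and we have not evaluated AFW empirically.

## 5 Related Work

**Constraint-Aligned Decoding.** GAD and ASAp are due to Park et al. [2]. Constrained adaptive rejection sampling [3] is exact, and MCMC [4] and SMC [5] methods converge in the limit. All of them are subject to Example 1, and Pachet and Roy [9] give computational hardness results. Sun and Meel [10] obtain polynomial guarantees for hidden Markov models under automaton constraints.

Rohatgi et al. [6] and Golowich et al. [7] prove polynomial bounds for backtracking and SMC, given a value function that is accurate in the worst case or on average. Golowich, Moitra, and Rohatgi [8] study how knowledge of a class containing the target changes the query complexity. These results compare the output with the true target, under assumptions. Theorem 1 makes no accuracy assumption and gives a backward-error conclusion.

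**Random Walks That Have Not Mixed.** Our walk is a form of the tree walk of Sinclair and Jerrum [11], which Rohatgi et al. [6] applied to language models. Geometric stopping and the use of level sets come from local graph partitioning [12].

The closest earlier guarantees are local stationarity [13] and the evolving-set description of a Markov chain [14]. The latter represents a single draw as a sample from the target restricted to a random set. Neither controls the relative weights of well-separated regions, which an audit can compare across a batch. The anchor and Lemma 3 provide one sublanguage for the whole batch. The flow construction ensures that this sublanguage contains nearly all of the probe's completions, including those that a Metropolis chain would reject.

**Passing Tests.** Sandroni [15] showed that an uninformed forecaster can pass any finite-horizon test that accepts the truth. Fortnow and Vohra [16] showed that doing so can be computationally hard. We ask an analogous question about samplers, where both the decoder and the test can query the model. The linear-independence construction and the girth bound used in Theorem 3 are standard.

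## 6 Conclusion

We have separated the bias of a constrained decoder from the evidence for that bias. Exact GAD can take exponentially many calls. However, for fixed-length outputs with polynomially bounded log-probabilities, a polynomial-time decoder removes all the evidence obtainable from a given continuation probe. Polynomially many calls also suffice against a given audit that adds an experiment from the prompt, whereas audits that rewrite outputs can force exponential cost. Natural next steps are to lower the degree of the polynomial and to determine which restricted edits, such as replacing one subtree of a parse, can be added to a probe.

## References

[1] S. Geng, M. Josifoski, M. Peyrard, R. West. Grammar-constrained decoding for structured NLP tasks without finetuning. EMNLP, 2023.

[2] K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, L. D'Antoni. Grammar-aligned decoding. NeurIPS, 2024. arXiv:2405.21047.

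[3] P. Parys, S. Vaidya, T. Berg-Kirkpatrick, L. D'Antoni. Constrained adaptive rejection sampling. ICML, 2026. arXiv:2510.01902.

[4] E. Anaya Gonzalez et al. Constrained sampling for language models should be easy: An MCMC perspective. 2025.

[5] J. Loula et al. Syntactic and semantic control of large language models via sequential Monte Carlo. ICLR, 2025.

[6] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[7] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[8] N. Golowich, A. Moitra, D. Rohatgi. The power of test-time training for approximate sampling. arXiv:2606.11437, 2026.

[9] F. Pachet, P. Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.

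[10] J. Sun, K. Meel. Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185, 2026.

[11] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. Information and Computation 82, 1989.

[12] R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. FOCS, 2024.

[14] B. Morris, Y. Peres. Evolving sets, mixing and heat kernel bounds. Probability Theory and Related Fields 133, 2005.

[15] A. Sandroni. The reproducible properties of correct forecasts. International Journal of Game Theory 32, 2003.

[16] L. Fortnow, R. Vohra. The complexity of forecast testing. Econometrica 77, 2009.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Annals of Probability 18, 1990.
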